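# Clustering Linear Dynamical Systems Before They Can Be Learned: A 5/2 Power Law in the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the trajectories in a mixture of linear dynamical systems (LDSs) must be for clustering to be possible when the dimension $d$ far exceeds the total sample size. Let the systems have mixing time $L$ and be $\delta\sqrt d$ apart in Frobenius norm. For two stationary trajectories, the least length that suffices in every dimension is $\Theta(L^{5/2}/\delta^2)$. For $M$ trajectories from a balanced two-component mixture, the threshold is $L^{5/2}/(\delta^2\sqrt M)$ up to logarithms, provided the trajectories are long enough to mix. The algorithms apply a data-driven scalar filter and then compare autocovariances. The lower bound holds for all algorithms, even with known isotropic noise. It hides a fast discrepancy between two systems behind a cascade of increasingly slow rotations.

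## 1 Introduction

Suppose that we hold a few short recordings of high-dimensional systems and want to know which ones have a common source. We use the model of Chen and Poor [CP22].

- *Systems.* There are $K$ unknown pairs $(A^{(k)},W^{(k)})$ of $d\times d$ matrices, at mutual Frobenius distance at least $\delta\sqrt d$.
- *Trajectories.* We observe $M$ independent trajectories $x_{m,1},\dots,x_{m,T}$ with hidden labels $k_m$, where
$$x_{m,t+1}=A^{(k_m)}x_{m,t}+w_{m,t},\qquad w_{m,t}\overset{\rm i.i.d.}{\sim}\mathcal N(0,W^{(k_m)}).$$
- *Goal.* We want exact clustering, that is, to decide for every pair whether $k_m=k_{m'}$.

Chen and Poor cluster in order to learn, and so they use more than $d$ samples in total. Their Remark 4, however, shows that two trajectories can be compared at a length only polylogarithmic in $d$. Labels can therefore be recovered long before any model can be estimated.

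This guarantee depends heavily on the mixing time $L$. Combined with their Fact 2, it requires $T=\tilde O(L^5/\delta^2)$. One might expect the dependence to be an artifact, since neither least squares [SMT+18] nor classification with known models [CP22, Theorem 6, Case 0] needs mixing. We ask:

> What does slow mixing really cost when trajectories must be clustered without learning the systems?

### 1.1 Main contributions

1. *An exact exponent.* The dimension-free length needed to compare two stationary trajectories is $\Theta(L^{5/2}/\delta^2)$, with no logarithmic gap. The same holds for trajectories started at zero when $\delta\le L^{-1/4}$.
2. *The value of more trajectories.* In high dimension, once the trajectories are long enough to mix, the clustering threshold for a balanced stationary mixture of two systems is $MT^2\delta^4\approx L^5$, up to powers of $\log M$.
3. *A lower bound for simple systems.* The hard instances are two orthogonally similar contractions with identity noise. The bound persists when all labels but one are revealed.

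### 1.2 Notation

We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The covariance of a random matrix is that of its vectorization. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $\zeta=e^{\mathrm i\omega}$. The constants $C,c>0$, and those implicit in $\lesssim$, are universal unless stated otherwise.

## 2 Algorithms

The algorithms use the parameters $L,\delta,\kappa$ of Assumption 1 below, where $\kappa$ is a condition number. Set
$$N=\lceil 4L\rceil,\qquad n=\lfloor T/9\rfloor,\qquad n'=n-N,\qquad \Delta^2=\frac{\delta^2d}{900\kappa^6}.$$
The times $1,\dots,n$ form the *pilot*. The *windows* are $\Omega_i=\{2in+1,\dots,(2i+1)n\}$ for $1\le i\le4$.

### 2.1 Preliminary facts

A stable system $(A,W)$ has stationary covariance, resolvent and spectral density
$$\Gamma=\sum_{j\ge0}A^jW(A^j)^\top,\qquad R(\omega)=(\zeta I-A)^{-1},\qquad S=RWR^*.$$
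Its lag-$h$ autocovariance is $\int\zeta^hS$. Applying a scalar filter $x_t\mapsto\sum_jf_jx_{t-j}$ multiplies $S$ by $\phi=|\sum_jf_j\zeta^{-j}|^2$.

### 2.2 Filtering

**Procedure (Algorithm 1).** The input is a set $\mathcal M$ of trajectories.

1. With $J=\lfloor n/N\rfloor$, compute from the pilot
$$\hat s(\omega)=\frac1{d|\mathcal M|JN}\sum_{m\in\mathcal M}\sum_{b=0}^{J-1}\Big\|\sum_{t=1}^N\zeta^{-t}x_{m,bN+t}\Big\|_2^2 .$$
2. Let $\phi$ be the convolution of $L/(L+\hat s)$ with the Fejér kernel $F_N=N^{-1}|\sum_{t=1}^N\zeta^t|^2$. Then $\phi$ is even and $0<\phi\le1$.
3. Using the Fejér–Riesz theorem, write $\phi=|\sum_{j=0}^{N-1}f_j\zeta^{-j}|^2$ with real $f_j$.
4. Let $X_{m,i}\in\mathbb R^{2d\times n'}$ have columns $\big(\sum_jf_jx_{m,t-j},\ \sum_jf_jx_{m,t-1-j}\big)$, for the last $n'$ times $t$ of $\Omega_i$.

**Rationale.** Frequencies that carry much energy dominate the variance of sample autocovariances. The filter damps them, and Lemma 2 shows that the systems nevertheless remain separated.

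### 2.3 Pairwise comparison

**Procedure (Algorithm 2).** For each pair $m\ne m'$, run Algorithm 1 on that pair. Write $X_i=X_{m,i}$ and $Z_i=X_{m',i}$. Declare the labels different if
$$\mathsf{stat}=\frac{\|X_1^\top X_2-Z_1^\top Z_2\|_F^2-\|X_1^\top Z_2\|_F^2-\|Z_1^\top X_2\|_F^2}{n'^2}>\frac{\Delta^2}2 .$$

**Rationale.** This is the split-window statistic of [CP22] on filtered data, plus one cross term. The cross term cancels, for equal labels, the bias caused by dependence between windows. It saves a factor of $\log d$ in the gap between them.

### 2.4 Spectral clustering

**Procedure (Algorithm 3).** Suppose each model generates at least $pM\ge1$ trajectories.

1. Run Algorithm 1 on all trajectories and put $F_{m,i}=X_{m,i}X_{m,i}^\top/n'$.
2. Form $H_{mm'}=\langle F_{m,1},F_{m',2}\rangle$ and $H'_{mm'}=\langle F_{m,3},F_{m',4}\rangle$.
3. Let $U$ contain the top $K$ right singular vectors of $H$. Group $m$ with $m'$ if their rows in $H'U$ are within distance $\frac12\Delta^2\sqrt{pM/2}$.

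## 3 Main results

### 3.1 Model assumptions

The labels are fixed. In **Case S**, the initial states are stationary: $x_{m,0}\sim\mathcal N(0,\Gamma^{(k_m)})$. In **Case 0**, they are zero.

**Assumption 1.** For some $\kappa\ge1$, $L\ge10$ and $0<\delta\le1$:

1. $\|A^{(k)}\|\le\kappa$ and $I\preceq W^{(k)}\preceq\kappa I$ for all $k$;
2. $\Gamma^{(k)}\preceq LI$ for all $k$;
3. $\|A^{(k)}-A^{(l)}\|_F^2+\|W^{(k)}-W^{(l)}\|_F^2\ge\delta^2d$ for $k\ne l$.

The parameter $L$ plays the role of a mixing time. If $\|A^t\|\le\kappa_A\rho^t$, as in [CP22], the second condition holds with $L=\kappa\kappa_A^2/(1-\rho^2)$. Conversely, it forces initial conditions to decay on the time scale $L$ (Fact 1).

### 3.2 Theoretical guarantees

**Theorem 1 (pairwise comparison).** Let Assumption 1 hold, in either case, and let $\eta\le1/3$. For every $d$ and $K$, Algorithm 2 clusters exactly with probability at least $1-\eta$ if
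$$T\ge C\kappa^6\,\frac{L^{5/2}}{\delta^2}\,\log^2\frac M\eta .$$

**Theorem 2 (many trajectories).** Let Assumption 1 hold, in either case, and let each model generate at least $pM\ge1$ trajectories. Algorithm 3 clusters exactly with probability at least $0.9$ if $d\ge C\kappa^{12}(ML/\delta)^4$ and
$$T\ge C\kappa^6\,\frac{L^{5/2}\log^3(2M)}{p^{3/2}\,\delta^2\sqrt M}+CL\log(dM).$$

**Theorem 3 (lower bound).** Let $L\ge10$, $\delta\le1/40$, $M\ge2$ and $d\ge C(MTL)^4$. Define
$$\mathcal I=\frac T{L^4}+\frac{T^2}{L^5}\quad\text{in Case S},\qquad \mathcal I=1+\frac T{L^2}+\frac{T^2}{L^5}\quad\text{in Case 0}.$$
Suppose $M\delta^4\mathcal I\le c$. Fix any labels $k_1,\dots,k_{M-1}\in\{1,2\}$ and reveal them. Then every estimator of $k_M$ errs with probability at least $2/5$ on some instance with
$$W^{(1)}=W^{(2)}=I,\qquad \|A^{(k)}\|^2\le1-1/L,\qquad \|A^{(1)}-A^{(2)}\|_F^2\ge\delta^2d .$$

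These instances satisfy Assumption 1 with $\kappa=1$. Combining the three theorems gives the following.

**Corollary 1.** Treat $\kappa$ as a constant, and let $\delta$ be at most a small universal constant.

(a) Let $T^\star$ be the least length at which two trajectories can be compared with error at most $1/3$ in every dimension. Then
$$T^\star\asymp\frac{L^{5/2}}{\delta^2}\ \text{ in Case S},\qquad \min\Big\{\frac{L^{5/2}}{\delta^2},\frac{L^2}{\delta^4}\Big\}\lesssim T^\star\lesssim\frac{L^{5/2}}{\delta^2}\ \text{ in Case 0}.$$

(b) Take $K=2$, $p=1/4$, $M\ge4$, $d\ge C(MTL/\delta)^4$ and $T\ge CL\log(dM)$. In Case 0, assume also $T\ge L^3$. Exact clustering with probability $0.9$ is possible if $MT^2\delta^4\ge CL^5\log^6M$, and impossible in the worst case if $MT^2\delta^4\le cL^5$.

Two remarks help to interpret the corollary.

- *The exponent.* Inner products between two trajectories of a slow rotation have variance of order $L^2d$ and stay correlated for $L$ steps. There are thus about $T^2/L$ independent values. A change of $\delta^2d$ in their variance becomes visible when $T^2/L\gtrsim L^4/\delta^4$. The main work in Theorem 3 is to leave no sharper feature for a test to use.
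- *Marginal stability.* Letting $L\to\infty$ shows that no dimension-free length suffices for the class $\|A\|\le1$, even with zero initial state and fixed $\delta$.

## 4 Related works

**Mixtures of dynamical systems.** The model, the scaling $\delta\sqrt d$ and the comparison of two autocovariances on split windows come from [CP22], which builds on [KSS+20] and contains no lower bound. Our Lemma 2 with $\phi\equiv1$ already lowers its $L^5$ to $L^3$. The remaining gain uses the filter and a sharper variance calculation.

Bakshi et al. [BLMY23] learn partially observed mixtures from polynomially many samples in the dimension. Ali, Maity and Arafa [AMA26] cluster through covariance eigenspaces estimated from many rollouts. Neither guarantee covers total sample sizes far below $d$. For finite Markov chains, Lee et al. [LJPY25] bound the clustering error below in terms of the divergence between kernels. In our instances that divergence grows with $d$, and the difficulty comes from not knowing the models.

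**Two-sample testing.** Frobenius-norm covariance tests for independent high-dimensional samples appear in [LC12, CM13]. Minimax comparison of scalar spectral densities is studied in [NKE26], and tests for spectral density operators in [LPRS20]. To our knowledge, the optimal dependence on mixing time in our regime has not been determined before.

**Tools.** Prewhitening goes back to Press and Tukey [PT56], and spectral projection is standard for mixtures [VW04]. Our Gaussian approximation combines the Wishart theorem of [BDER16, JL15] with Stein-kernel interpolation [NP12].

## 5 Analysis

We state five lemmas, proved in Appendix A, and then deduce the theorems. Assumption 1 is in force, and $n\ge2N$ in the upper bounds.

**Filtering.** The filter suppresses spectral peaks without being small on average.

**Lemma 1.** If $dn\ge CL^2\log(L/\eta)$, then with probability at least $1-\eta$,
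$$\int\phi^{-1}\le3\qquad\text{and}\qquad \phi^4\operatorname{Tr}S^{(k)}\le CLd/p\ \text{ for all }\omega,$$
for every model $k$ generating at least a fraction $p$ of $\mathcal M$.

**Signal and noise.** Fix a filter with $0<\phi\le1$. Let $X,X'$ be independent copies of the matrix in step 4 of Algorithm 1, built from stationary trajectories of model $k$. Put $\mu_k=\mathbb E XX^\top/n'$.

**Lemma 2.** If $\int\phi^{-1}\le3$, then $\|\mu_k-\mu_l\|_F\ge\Delta$ for $k\ne l$.

**Lemma 3.** We have $\|\mu_k\|_F^2\le8L^2d$ and $\|\operatorname{cov}(XX^\top/n')\|\le8L^2$. If $\phi^4\operatorname{Tr}S^{(k)}\le\beta Ld$, then both $\operatorname{cov}(XX^\top/n')$ and $\operatorname{cov}(X^\top X'/n')$ have Frobenius norm at most $16\sqrt\beta L^{5/2}d/n'$.

**Lower bound.** The next two lemmas reduce the problem to a Gaussian one and supply the hard pair.

**Lemma 4.** Suppose all $W^{(k)}=I$, and all $A^{(k)}$ have a common zero direct summand of size at least $d/4$. If $d\ge C(MTL)^4$, the Gram matrix of the $MT$ observed states is within total variation distance $1/20$ of the Gaussian symmetric matrix with the same mean and covariance.

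**Lemma 5.** For $L,\delta,d$ as in Theorem 3, there are matrices $A,B$ with the following properties.

1. They satisfy $\|A\|^2,\|B\|^2\le1-1/L$ and $\|A-B\|_F^2\ge\delta^2d$.
2. They share a zero summand of size at least $d/4$, and conjugation by a permutation matrix exchanges them.
3. Take independent trajectories $x,z$ with identity noise. Let $\Sigma_=$ and $\Sigma_{\ne}$ be the covariances of $(\langle x_t,z_s\rangle)_{t,s\le T}$ under the models $(A,A)$ and $(A,B)$. The symmetrized Kullback–Leibler divergence between $\mathcal N(0,\Sigma_=)$ and $\mathcal N(0,\Sigma_{\ne})$ is at most $C(\delta^4\mathcal I+T^7L^6/d^2)$.

We also use the following facts, proved in Appendix A.1.

**Fact 1.** Each model satisfies:

- (a) $A^h\Gamma(A^h)^\top\preceq e^{-h/L}\Gamma$ for $h\ge0$.
- (b) $\|R\|\le2L$ and $\|S\|\le4L^2$. In both cases, $\operatorname{cov}(x_1,\dots,x_T)\preceq4L^2I$.
- (c) $\operatorname{Tr}S(\omega)\le(1+2L|\theta|)^2\operatorname{Tr}S(\omega-\theta)$.

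Finally, we use Gaussian hypercontractivity [Jan97]. A polynomial $P$ of degree $r\le4$ in Gaussian variables satisfies $\|P\|_{L^2}\lesssim\|P\|_{L^1}$ and $\|P\|_{L^u}\le(u-1)^{r/2}\|P\|_{L^2}$ for $u\ge2$. Consequently,
$$|P|\lesssim\|P\|_{L^2}\log^{r/2}(2/\eta)\quad\text{with probability at least }1-\eta.\tag{1}$$

### Proof of Theorem 1

Fix trajectories $x,z$ with labels $k,l$, and put $\ell=\log(M/\eta)$. We allow each event below a failure probability of $\eta/(10M^2)$ and finish with a union bound.

**Step 1: independent windows.** For window $i$, restart each recursion at time $(2i-1)n$ from a fresh stationary state, keeping the original noise. Mark the resulting quantities with tildes. The restarted windows are stationary, independent of each other, and independent of the pilot. By Fact 1(a), on the windows we have $\operatorname{cov}(x_t-\tilde x_t)\preceq2Le^{-n/L}I$, and likewise for $z$.

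Jointly Gaussian centered vectors $a,b\in\mathbb R^d$ satisfy $\operatorname{var}\langle a,b\rangle\le2d\|\operatorname{cov}a\|\|\operatorname{cov}b\|$. Hence each unfiltered inner product between the two windows is a sum of three terms: its restarted version, its own expectation, and a centered remainder of variance $O(L^2de^{-n/L})$. The expectation is zero across trajectories. It is the same for $x$ and $z$ when $k=l$.

Write $\mathsf{stat}=\|D\|_F^2-\|D'\|_F^2$, where
$$D=(X_1^\top X_2-Z_1^\top Z_2)/n',\qquad D'=(X_1^\top Z_2,\ Z_1^\top X_2)/n'.$$
Filtering maps an unfiltered array $G$ to $P_0^\top GP_0+P_1^\top GP_1$. Here $P_0,P_1$ are sections of the convolution operator, so their norms are at most $\sup\sqrt\phi\le1$. Therefore
$$D=\tilde D+b+E,\qquad D'=\tilde D'+E',\qquad \mathbb E\big(\|E\|_F^2+\|E'\|_F^2\big)\lesssim L^2de^{-n/L}.$$
The bias $b$ depends only on the pilot and vanishes when $k=l$.

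**Step 2: the restarted statistic.** Condition on a pilot satisfying Lemma 1 with $p=1/2$. Let $\sigma\asymp L^{5/2}d/n$ be the resulting bound in Lemma 3. Put $\mu=\mu_k-\mu_l$ and write $(\tilde X_i\tilde X_i^\top-\tilde Z_i\tilde Z_i^\top)/n'=\mu+\xi_i$. Then
$$\widetilde{\mathsf{stat}}=\langle\mu+\xi_1,\mu+\xi_2\rangle-\frac2{n'^2}\langle\tilde X_1^\top\tilde X_2,\tilde Z_1^\top\tilde Z_2\rangle .$$
The terms $\langle\mu,\xi_i\rangle$ have degree two and second moment $O(\sigma\|\mu\|_F^2)$. The other two random terms are inner products of independent centered matrices. They have degree four and second moment $O(\sigma^2)$. By (1),
$$\big|\widetilde{\mathsf{stat}}-\|\mu\|_F^2\big|\le\tfrac14\|\mu\|_F^2+C\sigma\ell^2.$$
Let $\hat b=b/\|b\|_F$, with $\hat b=0$ if $b=0$. Lemma 3 and (1) also give $\langle\tilde D,\hat b\rangle^2\lesssim\sigma\ell^2$.

**Step 3: bias and remainder.** Set
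$$\mathsf{err}=2\|\tilde D\|_F\|E\|_F+2\|\tilde D'\|_F\|E'\|_F+\|E\|_F^2+\|E'\|_F^2 .$$
If $k=l$, then $\mathsf{stat}\le\widetilde{\mathsf{stat}}+\mathsf{err}$. In general, projecting $D$ orthogonally to $b$ gives
$$\mathsf{stat}\ge\widetilde{\mathsf{stat}}-\langle\tilde D,\hat b\rangle^2-\mathsf{err}.$$
For every filter, $\mathbb E(\|\tilde D\|_F^2+\|\tilde D'\|_F^2)\lesssim L^2d$. Thus, unconditionally, $\mathbb E\,\mathsf{err}\lesssim L^2de^{-n/(2L)}$.

The hypothesis on $T$ and Markov's inequality give $C\sigma\ell^2+\mathsf{err}<\Delta^2/4$. So $\mathsf{stat}<\Delta^2/4$ when $k=l$. When $k\ne l$, Lemma 2 gives $\mathsf{stat}>\Delta^2/2$. ∎

### Proof of Theorem 2

**Step 1: independent windows.** The transition from time $(2i-1)n$ to time $2in$ has law $\mathcal N(A^nx,\Gamma_n)$, where $\Gamma_n\succeq(1-e^{-n/L})\Gamma$ by Fact 1(a). Since $\operatorname{cov}(x)\preceq\Gamma$, its expected divergence from $\mathcal N(0,\Gamma)$ is at most $-\frac d2\log(1-e^{-n/L})\le de^{-n/L}$. There are $4M$ such transitions. By the chain rule and Pinsker's inequality, at a cost of $0.01$ in probability we may take all windows to be stationary, mutually independent, and independent of the pilot.

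Condition on a pilot satisfying Lemma 1. Write $F_{m,i}=\mu_{k_m}+\xi_{m,i}$, $\Sigma_m=\operatorname{cov}\xi_{m,i}$ and $\iota=\log(2M)$. For a small constant $c_0$, Lemma 3 and the hypothesis on $T$ give
$$\|\Sigma_m\|_F\le\sigma:=c_0\,p\sqrt M\,\Delta^2/\iota^3,\qquad\|\Sigma_m\|\le8L^2 .$$
The hypothesis on $d$, with $p\ge1/M$, gives $\sigma\ge C\iota L^2\sqrt{Md}$ and hence $\sigma\ge ML^2$. By (1), with probability $0.99$ all the linear terms $\langle\mu_k,\xi_{m,i}\rangle$ are at most $\sigma/\sqrt M$ in absolute value.

**Step 2: the noise matrix.** Let $\Xi_{mm'}=\langle\xi_{m,1},\xi_{m',2}\rangle$. Independent positive semidefinite $M\times M$ matrices satisfy [Tro16]
$$\mathbb E\Big\|\sum Y_m\Big\|\lesssim\Big\|\sum\mathbb EY_m\Big\|+\iota\,\mathbb E\max_m\|Y_m\|.$$
Apply this to the outer products of the rows of $\Xi$, conditionally on the second windows. Hypercontractivity gives $\mathbb E\max\Xi_{mm'}^2\lesssim\sigma^2\iota^4$.

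The conditional mean of $\Xi^\top\Xi/M$ has entries $\langle\xi_{m,2},\bar\Sigma\xi_{m',2}\rangle$, where $\bar\Sigma$ is the average of the $\Sigma_m$. Its diagonal entries are nonnegative with mean at most $\sigma^2$, so their expected maximum is $O(\sigma^2\iota^2)$. Its off-diagonal entries have second moment at most $64L^4\sigma^2$, so that part has expected Frobenius norm at most $8ML^2\sigma\le8\sigma^2$. Altogether, $\mathbb E\|\Xi\|^2\lesssim M\sigma^2\iota^5$.

**Step 3: clustering.** Put $\bar H_{mm'}=\langle\mu_{k_m},\mu_{k_{m'}}\rangle$. Except with a further probability $0.01$, we have $\|H-\bar H\|\lesssim\sqrt M\sigma\iota^{5/2}$. Since $\bar H$ has rank at most $K$,
$$\|\bar H(I-UU^\top)\|\le2\|H-\bar H\|.$$
Every row of $\bar H$ occurs at least $pM$ times, so projection moves it by $O(\sigma\iota^{5/2}/\sqrt p)$.

Let $\Xi'$ be the analogue of $\Xi$ for $H'$. It is independent of $U$, and the entries in each of its rows are uncorrelated. By (1), with probability $0.99$ all entries of $\Xi'U$ are $O(\sigma\iota^2)$. As $K\le1/p$, every row of $H'UU^\top$ is within $O(c_0\Delta^2\sqrt{pM})$ of the corresponding row of $\bar H$.

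Rows of $\bar H$ with labels $k\ne l$ have squared distance at least
$$pM\big(\langle\mu_k-\mu_l,\mu_k\rangle^2+\langle\mu_k-\mu_l,\mu_l\rangle^2\big)\ge pM\Delta^4/2 .$$
For small $c_0$, the threshold in Algorithm 3 is therefore correct for every pair. ∎

### Proof of Theorem 3

Take $A,B$ from Lemma 5. Use the models $OAO^\top$ and $OBO^\top$, with $O$ a Haar orthogonal matrix. Given its Gram matrix, the data then have the same law under $k_M=1$ and $k_M=2$. It suffices to compare the Gram matrices. By Lemma 4 we may replace them with Gaussian matrices, at a total cost of $1/10$.

Partition the Gram matrix into blocks indexed by pairs of trajectories. Negating a trajectory preserves its law. So the off-diagonal blocks are centered, and the blocks on and above the diagonal are uncorrelated, hence independent in the Gaussian model.

Because a conjugation exchanges $A$ and $B$, only the $M-1$ blocks $(m,M)$ with $m<M$ change law. Each switches covariance between $\Sigma_=$ and $\Sigma_{\ne}$. The total divergence is at most $CM(\delta^4\mathcal I+T^7L^6/d^2)\le1/50$. By Pinsker's inequality, the original laws are within total variation distance $1/5$. Every estimator thus has average error at least $2/5$. ∎

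## 6 Discussion

Trajectories can be clustered long before their systems can be learned, and the worst-case cost of slow mixing in this regime is $L^{5/2}$. Three questions remain open.

First, the bounds in Corollary 1(a) for Case 0 do not match when $\delta\gg L^{-1/4}$. For constant $\delta$ they place the exponent between $2$ and $5/2$.

Second, our conditions on $d$ are not optimized, and we do not describe the transition to the regime where the systems become learnable.

Third, normal matrices with identity noise may be easier. For them, expanding in eigenbases gives
$$\|A\Gamma-A'\Gamma'\|_F^2-\|\Gamma-\Gamma'\|_F^2=\|\Gamma^{1/2}(A-A')\Gamma'^{1/2}\|_F^2 .$$
Our construction needs the left side to nearly vanish, which is why it includes a nilpotent block.

## Appendix A. Proofs for Section 5

### A.1 Proof of Fact 1

Since $W\succeq\Gamma/L$, we have $A\Gamma A^\top=\Gamma-W\preceq(1-1/L)\Gamma$. This gives (a).

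Substituting $W=\Gamma-A\Gamma A^\top$ and $RA=\zeta R-I$ gives $S=\zeta R\Gamma+\bar\zeta\Gamma R^*-\Gamma$. Hence $\|R\|^2\le\|S\|\le2L\|R\|$. The covariance of a stationary stretch is bounded by $\sup\|S\|$. A stationary trajectory is a zero-start trajectory plus an independent term, so the bound also holds in Case 0. This gives (b).

Part (c) follows from $R(\omega)=(I+(\zeta'-\zeta)R(\omega))R(\omega')$, with $\zeta'=e^{\mathrm i\omega'}$, and from $\operatorname{Tr}S=\|RW^{1/2}\|_F^2$. ∎

### A.2 Proof of Lemma 1

Let $s=(d|\mathcal M|)^{-1}\sum_m\operatorname{Tr}S^{(k_m)}\le4L^2$. The $N$ fresh noise vectors in a pilot block enter its Fourier sum with coefficients $(I-\zeta^{-h}A^h)R$, $1\le h\le N$, up to phases. Their contribution to its expected squared norm is at least
$$\tfrac N2\operatorname{Tr}S-\operatorname{Tr}(R\Gamma R^*)\ge(\tfrac N2-L)\operatorname{Tr}S\ge\tfrac N4\operatorname{Tr}S.$$
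Thus $\mathbb E\hat s\ge s/4$. By Parseval's identity, $\mathbb E\int\hat s\le L$.

By Fact 1(b), each of $\hat s(\omega)$ and $\int\hat s$ has the form $Z=\sum\lambda_jg_j^2$, with independent standard normal $g_j$ and $0\le\lambda_j\le\lambda:=4L^2/(dJ)$. The Laurent–Massart inequalities [LM00] imply $|Z-\mathbb EZ|\le\frac12\mathbb EZ+4\lambda u$ with probability at least $1-2e^{-u}$. Take $u=L/(8\lambda)\gtrsim dn/L^2$.

By Markov's inequality, with probability at least $1-(2L^2+2)e^{-u}\ge1-\eta$, we have $\int\hat s\le2L$, and the set $\mathcal B=\{\hat s+L<s/8\}$ has normalized measure at most $L^{-2}$. Jensen's inequality then gives $\int\phi^{-1}\le\int(1+\hat s/L)\le3$.

Put $g=L/(L+\hat s)\le1$. Then $gs^{1/4}\le(8L)^{1/4}$ off $\mathcal B$, and $gs^{1/4}\lesssim L^{1/2}$ on $\mathcal B$. By Fact 1(c), $\phi s^{1/4}$ is at most the convolution of $gs^{1/4}$ with
$$F_N(\theta)(1+2L|\theta|)^{1/2}\lesssim L(1+L|\theta|)^{-3/2}.$$
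This kernel has integral $O(1)$ and supremum $O(L)$. Hence $\phi s^{1/4}\lesssim L^{1/4}+L^{3/2}L^{-2}$. Finally, $\operatorname{Tr}S^{(k)}\le ds/p$. ∎

### A.3 Proof of Lemma 2

Call the models $(A,W)$ and $(B,V)$. Put $\Psi_A=R_AW^{1/2}$ and $\Psi_B=R_BV^{1/2}$, and define
$$E=\Psi_B^{-1}(S_A-S_B)\Psi_A^{-*}=\Psi_B^{-1}\Psi_A-(\Psi_A^{-1}\Psi_B)^*,\qquad e=\int\|E\|_F.$$
The first term equals $V^{-1/2}(I+(A-B)R_A)W^{1/2}$ and contains only nonpositive powers of $\zeta$. The second contains only nonnegative powers. So the coefficients of $\zeta^0$ and $\zeta^{-1}$ in $E$ are
$$V^{-1/2}(W-V)W^{-1/2}\qquad\text{and}\qquad V^{-1/2}(A-B)W^{1/2}.$$
Each has Frobenius norm at most $e$, and therefore $\delta\sqrt d\le\sqrt2\kappa e$.

Next, $P=S_B^{-1}-S_A^{-1}=\Psi_B^{-*}E\Psi_A^{-1}$ is a Hermitian trigonometric polynomial of degree one. Since $\|\Psi_A^{-1}\|,\|\Psi_B^{-1}\|\le2\kappa$, its three coefficients have Frobenius norm at most $4\kappa^2e$. Also $\|E\|_F^2=\operatorname{Tr}((S_A-S_B)P)$.

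The matrices $\int\zeta^j\phi(S_A-S_B)$, $|j|\le1$, occur as distinct blocks of $\mu_k-\mu_l$. By Cauchy–Schwarz,
$$e^2\le\int\phi^{-1}\int\phi\|E\|_F^2\le3\cdot4\kappa^2e\cdot\sqrt3\,\|\mu_k-\mu_l\|_F .$$
Hence $\delta\sqrt d\le12\sqrt6\,\kappa^3\|\mu_k-\mu_l\|_F\le30\kappa^3\|\mu_k-\mu_l\|_F$. ∎

### A.4 Proof of Lemma 3

Let $Y_h$ be the autocovariances of the columns of $X$. Their spectral density is $\phi\,vv^*\otimes S$, where $v=(1,\bar\zeta)^\top$. Thus $\mu_k=Y_0\preceq2LI$. The outer product of one column has covariance norm at most $2\|Y_0\|^2$, and averaging cannot increase this. The first two claims follow.

Let $f=\operatorname{Tr}(S(\omega)S(\omega'))\ge0$. Then $\iint f=\operatorname{Tr}\Gamma^2\le L^2d$. Fact 1(b) gives $f\le4L^2\sqrt{\operatorname{Tr}S(\omega)\operatorname{Tr}S(\omega')}$, so $\phi(\omega)^2\phi(\omega')^2f\le4\beta L^3d$. By Parseval's identity,
$$\Lambda:=\sum_{h,h'\in\mathbb Z}\langle Y_h,Y_{h'}\rangle^2\le16\iint\phi(\omega)^2\phi(\omega')^2f^2\le64\beta L^5d^2 .$$

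The covariance of $X^\top X'$ has entries $\langle Y_{t-t'},Y_{s-s'}\rangle$, so its squared Frobenius norm is at most $n'^2\Lambda$. The covariance of $XX^\top$ is $(I+\mathsf{swap})\sum_{t,t'}Y_{t-t'}\otimes Y_{t-t'}$, where $\mathsf{swap}$ exchanges the tensor factors. Its squared Frobenius norm is at most $4n'^2\Lambda$. ∎

### A.5 Proof of Lemma 4

Write the Gram matrix as an independent sum $G_0+G_1$, where $G_0$ comes from the zero summand. Then $G_0$ is Wishart of order $MT$ with $d_0\ge d/4$ degrees of freedom. Its total variation distance from the Gaussian matrix with matching moments tends to zero as $d_0/(MT)^3\to\infty$ [BDER16, JL15].

At a cost of $1/40$, we may therefore give $G_0$ independent Gaussian upper-triangular entries, each of variance at least $d_0$. Identify symmetric matrices with their upper triangles. For a Borel set $\mathcal E$, put $\psi(y)=\mathbb P(y+\mathbb EG_1+G_0\in\mathcal E)$. Differentiating the Gaussian density twice and applying Cauchy–Schwarz gives $\|\nabla^2\psi\|_F\le\sqrt2/d_0$.

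Each coordinate of $F=G_1-\mathbb EG_1$ has the form $g^\top P_ag-\operatorname{Tr}P_a$. Here $g$ is standard Gaussian and $P_a$ is symmetric, with $\|P_a\|\le L$ and $\|P_a\|_F\le L\sqrt d$. Put $\tau_{ab}=2g^\top P_aP_bg$. Gaussian integration by parts gives $\mathbb E[F_a\chi(F)]=\sum_b\mathbb E[\tau_{ab}\partial_b\chi(F)]$ for smooth $\chi$ with bounded derivatives. Moreover, $\mathbb E\tau=\operatorname{cov}F$ and $\operatorname{var}\tau_{ab}\le8L^4d$.

For an independent $Z\sim\mathcal N(0,\operatorname{cov}F)$, it follows that
$$\Big|\frac{\mathrm d}{\mathrm du}\mathbb E\psi(\sqrt uF+\sqrt{1-u}Z)\Big|=\tfrac12\big|\mathbb E\langle\tau-\mathbb E\tau,\nabla^2\psi\rangle\big|\lesssim\frac{(MT)^2L^2}{\sqrt d}.$$
Integrating over $u\in[0,1]$ costs at most another $1/40$, uniformly in $\mathcal E$. ∎

### A.6 Proof of Lemma 5

Put $q=1-1/L\ge0.9$, and let $\Pi$ be the cyclic shift of order $2T$. Call $u=(t,s)\in\{1,\dots,T\}^2$ a *site*, and write $u+j=(t+j,s+j)$. A site is *initial* if $\min(t,s)=1$, and *interior* otherwise.

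**Step 1: atoms.** For independent centered trajectories,
$$\operatorname{cov}\big(\langle x_t,z_s\rangle,\langle x_{t'},z_{s'}\rangle\big)=\langle\mathbb Ex_{t'}x_t^\top,\ \mathbb Ez_{s'}z_s^\top\rangle .$$
This is additive over direct summands. For systems of the form $a\otimes\Pi$ it vanishes unless $t'-t=s'-s$, because distinct powers of $\Pi$ are orthogonal in the Frobenius inner product.

An *atom* is a pair $(a,b)$ of $2\times2$ matrices. One copy of it adds the summand $(a\oplus b)\otimes\Pi$ to $A$ and the summand $(b\oplus a)\otimes\Pi$ to $B$. It uses $8T$ coordinates. It contributes $2TQ_{a,b}$ to $\Sigma_=-\Sigma_{\ne}$, where $Q_{a,b}$ is the symmetric kernel whose only nonzero entries are given, for $j\ge0$, by
$$Q_{a,b}(u,u+j)=\big\langle a^j\Gamma_t(a)-b^j\Gamma_t(b),\ a^j\Gamma_s(a)-b^j\Gamma_s(b)\big\rangle .$$
Here $\Gamma_t(a)$ is the covariance at time $t$ of the system $(a,I)$.

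**Step 2: the cascade.** The *seed* atom is $(0.9\,e_2e_1^\top,\ 0.8\,e_2e_1^\top)$, with weight $1/0.0289$. In Case S its weighted kernel is
$$\mathbf 1_{j=0}+\theta\,\mathbf 1_{j=1},\qquad\theta=1/2.89<0.35 .$$
In Case 0 the only change is that the $j=0$ entry vanishes at initial sites.

Let $r_i=q^{2^i}$ for $0\le i\le i_*$, where $i_*\ge1$ is the last index with $r_i\ge0.7$. *Level $i$* consists of atoms $(\sqrt{r_i}I_2,\ \sqrt{r_i}\operatorname{Rot}(\vartheta))$ of total weight $(1-r_i)^2/4$, with the rotation angle $\vartheta$ distributed according to a probability measure $\nu_i$. Its weighted kernel is
$$h_th_s\,c_i(j),\qquad c_i(j)=r_i^j\big(1-\mathbb E_{\nu_i}\cos j\vartheta\big),$$
where $h_t=1$ in Case S and $h_t=1-r_i^t$ in Case 0.

For $i<i_*$, let $\nu_i$ be the Poisson kernel with cosine moments $r_i^j$. Let $\nu_{i_*}$ have density $1+2(\theta/r_{i_*})\cos\vartheta\ge0$ with respect to the uniform measure. Then
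$$c_i(j)=r_i^j-r_{i+1}^j\quad(i<i_*),\qquad c_{i_*}(j)=r_{i_*}^j-\mathbf 1_{j=0}-\theta\,\mathbf 1_{j=1}.$$
By Carathéodory's theorem, we can replace each $\nu_i$ by a measure on at most $T+1$ angles with the same first $T$ cosine moments.

Use the seed, every level, and a second copy of level $0$. Let $Q$ be the sum of their weighted kernels. In Case S it telescopes to
$$Q(u,u+j)=c(j):=2q^j-q^{2j}.\tag{2}$$
The extra copy of level $0$ removes the corner of $q^{|j|}$ at $j=0$. This is what raises the exponent from $2$ to $5/2$.

The numbers $\varepsilon_i=1-r_i\le0.3$ satisfy $\varepsilon_{i+1}\ge1.7\varepsilon_i$. So the total weight is less than $35$, and there are $O(T\log L)$ atoms.

**Step 3: the matrices.** Take $\lceil\lambda\delta^2d/T\rceil$ copies of each atom of weight $\lambda$. They use at most $280\delta^2d+O(T^2\log L)\le d/4$ coordinates. Add to both matrices a common *mask*, consisting of copies of $\sqrt q\,\Pi$ of total dimension $d_1\in[d/4,d/2]$. Fill the remaining coordinates with a zero block.

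Each seed copy contributes $0.04T$ to $\|A-B\|_F^2$, so $\|A-B\|_F^2\ge\delta^2d$. All summands have norm at most $\sqrt q$. Swapping the two halves of every atom exchanges $A$ and $B$. This proves properties 1 and 2.

Rounding adds at most one copy of each atom, and $|Q_{a,b}|\le8L^2$ on at most $2T^3$ nonzero entries. Hence
$$D:=\Sigma_=-\Sigma_{\ne}=2\delta^2d\,Q+Q_{\rm round},\qquad\|Q_{\rm round}\|_F\lesssim T^{7/2}L^3.\tag{3}$$

**Step 4: whitening the mask.** Put $\gamma_t=L$ in Case S and $\gamma_t=L(1-q^t)$ in Case 0. The mask contributes $d_1\Sigma_0$ to both covariances, where $\Sigma_0(u,u+j)=\gamma_t\gamma_sq^j$. The other summands contribute covariance matrices, so $\Sigma_=,\Sigma_{\ne}\succeq d_1\Sigma_0$.

Define $(\partial y)_u=y_u-qy_{u-1}$ at interior sites and $(\partial y)_u=y_u$ at initial sites. Since $\gamma_t=q\gamma_{t-1}+1$, the matrix $\partial\Sigma_0\partial^\top$ is diagonal, with entries
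$$v_u=\gamma_t\gamma_s\ \text{ at initial sites},\qquad v_u=\gamma_t+\gamma_s-1\ \text{ at interior sites}.$$
For a kernel $P$, define the norm
$$\|P\|_*^2=\|\Sigma_0^{-1/2}P\Sigma_0^{-1/2}\|_F^2=\sum_{u,u'}\frac{(\partial P\partial^\top)(u,u')^2}{v_uv_{u'}}.$$
The symmetrized divergence equals $\frac12\operatorname{Tr}(\Sigma_=^{-1}D\Sigma_{\ne}^{-1}D)\le\|D\|_*^2/(2d_1^2)$. Also $\|P\|_*\le4\|P\|_F$, because $v_u\ge1$. By (3), it remains to show that $\|Q\|_*^2\lesssim\mathcal I$.

**Step 5: Case S.** For the kernel (2), the entries $(\partial Q\partial^\top)(u,u+j)$ are as follows.

| | $j=0$ | $j\ge1$ |
|---|---|---|
| $u$ initial | $1$ | $(1-q)q^{2j-1}$ |
| $u$ interior | $(1-q)^2(1+2q)$ | $(1-q)(1-q^3)q^{2j-1}$ |

At an initial site, the squares over $j\ge1$ sum to $O(L^{-1})$. At an interior site, the squares over $j\ge0$ sum to $O(L^{-3})$. We have $v_u=L^2$ at the $2T-1$ initial sites and $v_u\ge L$ elsewhere. Therefore
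$$\|Q\|_*^2\lesssim T/L^4+T^2/L^5 .$$

**Step 6: Case 0.** Now $v_u$ is nondecreasing along diagonals, and $v_u\gtrsim\min(k,L)$ when $\max(t,s)=k$. We use
$$\Theta:=\sum_{k\le T}\frac1{\min(k,L)^2}\lesssim1+\frac T{L^2},\qquad\sum_uv_u^{-2}\lesssim\log L+\frac{T^2}{L^2}.$$
The kernel $Q$ equals (2), minus a correction for the seed, minus a correction for each level.

By the table, the kernel (2) has squared norm $O(\Theta+L^{-3}\log L+T^2/L^5)=O(\mathcal I)$. The seed correction is a single unit entry at each initial site, so its squared norm is $O(\Theta)$.

For level $i$, abbreviate $r=r_i$, $\varepsilon=\varepsilon_i\ge1-q$ and $m=\min(t,s)$. The correction is
$$P_i(u,u+j)=a_uc_i(j),\qquad a_u=1-(1-r^t)(1-r^s).$$
Since $r\ge0.7$, we have $|a_u|\lesssim r^m$ and $|a_u-a_{u-1}|\lesssim\varepsilon r^m$. For $j\ge1$, put $e(j)=c_i(j)-qc_i(j-1)$. Then
$$c_i(0)=0,\qquad|e(j)|\lesssim\varepsilon r^j,\qquad|e(j)-qe(j+1)|\lesssim\varepsilon^2r^j.$$
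For $i<i_*$ these bounds follow from $e(j)=(r-q)r^{j-1}-(r^2-q)r^{2j-2}$. For $i=i_*$ they hold because $\varepsilon\asymp1$.

The entries $(\partial P_i\partial^\top)(u,u+j)$ are as follows.

| | $j=0$ | $j\ge1$ |
|---|---|---|
| $u$ initial | $0$ | $a_ue(j)=O(\varepsilon r^j)$ |
| $u$ interior | $-2qa_{u-1}e(1)=O(\varepsilon r^m)$ | $a_ue(j)-qa_{u-1}e(j+1)=O(\varepsilon^2r^{m+j})$ |

Their squares, summed over $j$ and over all sites with a given value of $\max(t,s)$, total $O(\varepsilon)$. Hence $\|P_i\|_*^2\lesssim\varepsilon_i\Theta$. Since $\sum_i\sqrt{\varepsilon_i}\lesssim1$, the triangle inequality gives $\|Q\|_*^2\lesssim\mathcal I$. ∎
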